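# PENALIZED PSEUDOMONOTONE VARIATIONAL INEQUALITIES: AN EXPONENTIAL GAP BETWEEN ABSOLUTE AND RELATIVE EVALUATION ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Penalty and Tikhonov methods for pseudomonotone problems lead to the variational inequality for $F+G$ on a convex body in $\mathbb R^n$, where $F$ is Lipschitz and pseudomonotone, and $G$ is Lipschitz and strongly monotone with condition number $\kappa$. We show that its complexity depends on how errors in $F$ are measured. Under absolute errors, exponentially many evaluations are needed, even by a randomized method that may request arbitrarily small positive errors at no cost. The bound is $2^{\Omega(n)}$ for $G(x)=x-x^g$ when the accuracy and the other constants are $2^{\pm O(n)}$. It is $2^{\Omega(\kappa)}$ on a family whose dimension, inverse accuracy and other constants are polynomial in $\kappa$. Under small relative errors, it suffices to make a number of evaluations polynomial in $n$, in $\kappa$, and in the logarithms of the inverse accuracy and the other constants. Only evaluations are counted.

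KEYWORDS: Variational inequalities; pseudomonotone operators; penalty method; Tikhonov regularization; oracle complexity; inexact evaluation.

AMS Subject Classification: 47J20, 65K15, 90C33, 90C60

## 1. Introduction and Motivation

Let $C\subset\mathbb R^n$ be compact and convex. For $\Phi:C\to\mathbb R^n$, the problem VI$(C,\Phi)$ asks for a point $x\in C$ at which
$$\operatorname{Gap}_C(\Phi,x):=\max_{y\in C}\langle \Phi(x),x-y\rangle$$
vanishes. A point where this gap is at most $\varepsilon$ is an *$\varepsilon$-solution*.

Dinh [4] studied the variational inequality for a strongly monotone operator $G$ over the solution set of a pseudomonotone problem. When the lower problem is VI$(C,F)$, the penalty approach of [5] leads to VI$(C,F+\lambda G)$ with $\lambda>0$. Absorbing $\lambda$ into $G$ does not change the condition number of $G$, so we consider
$$\text{find } x\in C \text{ with } \operatorname{Gap}_C(F+G,x)\le\varepsilon. \tag{1.1}$$
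The choice $G(x)=x-x^g$ gives the subproblem of the Tikhonov and proximal point methods [12, 17].

As observed in [4], the sum $F+G$ need not be pseudomonotone, and the hypotheses of the gap function method of [5] may fail for it. The algorithm of [4] was designed to avoid (1.1). We ask how difficult (1.1) really is.

The strongest nearby complexity results that we know assume a Minty solution, that is, a point $z$ with $\langle\Phi(y),y-z\rangle\ge0$ for all $y\in C$, or a quantitative relaxation of this property. Dang and Lan [3] obtained bounds polynomial in $1/\varepsilon$. Anagnostides, Farina, Sandholm and Zhang [1] obtained bounds polynomial in $n$ and $\log(1/\varepsilon)$; see [16] for inclusions. Problem (1.1) need not have a Minty solution. For example, on $[-\frac12,\frac12]$ the positive function $F(x)=2-2x$ is pseudomonotone, and with $G(x)=x-2$ the sum is $-x$. At the other extreme, general Lipschitz problems need exponentially many evaluations [2, 11]. We know of no published result that places (1.1) on either side.

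The answer depends on the evaluation model. A method names a point $x\in C$ and a tolerance $\delta>0$, and receives a vector $\tilde F$ such that
$$\|\tilde F-F(x)\|\le\delta\quad(\textit{absolute error}),\qquad\text{or}\qquad \|\tilde F-F(x)\|\le\delta\|F(x)\|\quad(\textit{relative error}).$$
These idealize fixed-point and floating-point evaluation. In both models $G$ is evaluated exactly. For Lipschitz operators we prove the following.

* **Absolute errors (Theorem 3.6).** Problem (1.1) needs exponentially many evaluations, however small the requested tolerances are. The bound is $2^{\Omega(n)}$ for the Tikhonov problem when the accuracy and the other constants are $2^{\pm O(n)}$. It is $2^{\Omega(\kappa)}$ for an affine $G$ of condition number at most $\kappa$ when $n$, $1/\varepsilon$ and the other constants are polynomial in $\kappa$.
* **Relative errors (Theorem 5.7).** Problem (1.1) can be solved with $O(\kappa^4\ell^3n^2(n\log 2n+\ell)^2)$ evaluations, where $\ell$ is the logarithm defined in (2.2). In particular, the accuracy, the penalty parameter and the Lipschitz constant of $F$ enter only logarithmically.

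Each summand alone is easy under absolute errors (Remark 2.3). An efficient method for the sum must use the direction of $F$ at points where $F$ is smaller than any prescribed threshold. Even with exact values, methods that depend continuously on those values obey the exponential bounds (Corollary 3.7).

Several ideas come from elsewhere. Hiding a solution at the end of a tube goes back to [11], and random paths are used in [2]. Lemma 3.1(b) is a version of the known fact that an ordering of $N$ points can be realized by half-spaces with margin of order $1/\log N$ [7]. Ball subproblems are studied for minimization in [10]. Repeated bisection between nearby orbits with different outcomes is the edge tracking technique of numerical dynamics [15]. We also use accuracy certificates [14] and convex hulls of nearby directions [8].

Section 2 collects the tools, and Section 3 proves the lower bounds. Section 4 reduces (1.1) to variational inequalities for $F$ alone on balls. Section 5 implements this reduction under relative errors.

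## 2. Preliminaries

We write $P_Q$ for the projection onto a closed convex set $Q$, and $B(x,r)$ for a closed ball.

**Definition 2.1.** An operator $F$ is *pseudomonotone* on $C$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Equivalently,
$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle>0. \tag{2.1}$$
It is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

A positive function times a monotone operator is pseudomonotone. A nonnegative function times a monotone operator is quasimonotone. Our assumptions are these.

(A1) $C\subset B(0,\frac12)$ is closed and convex, and contains a given ball $B(w_0,r)$.

(A2) $F$ is pseudomonotone and $L$-Lipschitz on $C$, and $\|F\|\le L$.

(A3) $G$ is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz on $C$, with $\kappa\mu\le L$ and $\|G\|\le L$.

A method knows $C$ and the constants. Operations other than evaluations of $F$ and $G$ are not counted. We put
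$$\ell=\log\frac{2L}{r\min\{\mu,\varepsilon\}}. \tag{2.2}$$

Under (A2), for every nonempty compact convex $Q\subset C$, the solution set of VI$(Q,F)$ is nonempty, compact and convex. It consists of the points $z\in Q$ with
$$\langle F(y),z-y\rangle\le0\qquad\forall y\in Q \tag{2.3}$$
(see [6]). Besides Helly's theorem and the minimax theorem, we use two classical results. A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$ (Kirszbraun [13]). A half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume (Grünbaum [9]).

The next lemma is standard; compare [14].

**Lemma 2.2.** *Let $Q\ne\emptyset$ be compact and convex, of diameter at most $1$, and let $0<\eta<1$. Suppose that a routine returns a vector of norm at most $1$ at each point of $Q$. With $O(n\log(2/\eta))$ calls one finds points $x_j\in Q$, replies $a_j$ and convex weights $p_j$ such that*
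$$\sum_jp_j\langle a_j,x_j-y\rangle\le\eta\qquad\forall y\in Q.$$

*Proof.* Work in the affine hull of $Q$, of dimension $d$. If some reply is orthogonal to it, give that reply weight one. Otherwise let $Q_1=Q$, let $x_j$ be the centroid of $Q_j$, and let $Q_{j+1}=\{y\in Q_j:\langle a_j,y-x_j\rangle\le0\}$. After $O(n\log(2/\eta))$ steps the volume is less than $\eta^d\operatorname{vol}Q$. Hence, for each $y\in Q$, some point of $y+\eta(Q-y)$ has been removed, so $\min_j\langle a_j,x_j-y\rangle\le\eta$. The minimax theorem gives the weights. □

**Remark 2.3.** The extragradient cut of [1] solves VI$(C,F)$ with $O(n\log(2L/\varepsilon))$ evaluations under absolute errors, for $\varepsilon\le L$. Take $\delta=\varepsilon^2/(16L)$, and stop at $x$ if the computed gap is at most $\varepsilon-\delta$. Otherwise we know a point $v\in C$ with $\langle F(x),x-v\rangle\ge3\varepsilon/4$. Then $x'=x+\frac{\varepsilon}{4L}(v-x)$ satisfies $\langle F(x'),x-x'\rangle\ge2\delta$. By (2.3), the reply $\tilde F$ at $x'$ satisfies $\langle\tilde F,x-z\rangle\ge\delta$ for every solution $z$. Lemma 2.2, applied to the vectors $\tilde F/(2L)$ with accuracy $\delta/(4L)$, shows that the process stops.

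## 3. Exponential Lower Bounds under Absolute Errors

Fix $k\ge4$ and $N=2^k-1$. For points $a_0,\dots,a_N$, let $a(t)$, $0\le t\le N$, denote their piecewise linear interpolation. Put $m(s,t)=\min\{1,|s-t|\}$.

**Lemma 3.1.** *Consider either of the choices*

*(a) $d=1$, $\ \mu=1$, $\ \sigma=2^{-k-5}$, $\ G_0(a)=a+\frac12$;*

*(b) $d=32k^4$, $\ \mu=\sigma=1/(512k)$, $\ G_0=\frac12J+\sigma I$, where $J$ is a suitable orthogonal skew-symmetric matrix.*

*There are $a_0,\dots,a_N\in\mathbb R^d$ of norm at most $\frac14$ such that, for all $s,t$,*
$$\operatorname{sgn}(t-s)\,\langle G_0(a(s)),a(t)-a(s)\rangle\ge3\sigma\, m(s,t).$$

*Proof.* In case (a), take $a_i=i/(4N)$.

In case (b), let $p=16k^3$. To each binary word $w$ of length less than $k$ assign a unit vector $e_w\in\mathbb R^p$, with $|\langle e_w,e_{w'}\rangle|\le1/(2k)$ for $w\ne w'$. Such vectors exist: for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-2k}$, and there are fewer than $4^k/2$ pairs.

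Write $\mathbb R^d=(\mathbb R^p\times\mathbb R^p)^k$, and let $J(b,b')=(-b',b)$ in each block. Let $i_1\dots i_k$ be the binary digits of $i$, most significant first. With $w=i_1\dots i_{h-1}$, define the $h$-th block of $4\sqrt k\,a_i$ to be $(e_w,0)$ if $i_h=0$, and $(0,e_w)$ if $i_h=1$.

For $i<j$, consider $16k\langle Ja_i,a_j\rangle$. The block of the first differing digit contributes $1$. Earlier blocks contribute $0$, and each later block contributes at most $1/(2k)$ in absolute value. Thus $\langle Ja_i,a_j\rangle\ge1/(32k)$.

Now let $s<t$ and expand $32k\langle Ja(s),a(t)\rangle$ bilinearly. It is at least $t-s$ if $s,t$ lie in one unit interval. It is at least $\alpha+\beta-\alpha\beta\ge(t-s)/2$ if $s=i-\alpha$ and $t=i+\beta$ lie in adjacent intervals. Otherwise it is at least $1$. Hence $\frac12\langle Ja(s),a(t)\rangle\ge4\sigma m(s,t)$, and skew-symmetry covers $s>t$. The term $\sigma I$ contributes at most $\sigma m(s,t)$ in absolute value. □

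Let $n=d+k+1$, and put $G(a,v)=(G_0(a),\mu v)$ on $\mathbb R^d\times\mathbb R^{k+1}$. This map is affine, $1$-Lipschitz and $\mu$-strongly monotone, with $\mu\ge\sigma$. Its norm is at most $1$ on $B(0,\frac12)$.

Let $v_0=v_N=0$, and let $v_1,\dots,v_{N-1}$ be points of the unit ball of $\mathbb R^{k+1}$. These are hidden from the method. Put $y_i=(a_i,\sigma v_i)\in B(0,\frac12)$. The last block changes the expression in Lemma 3.1 by at most $2\sigma^2m(s,t)$. Therefore
$$\operatorname{sgn}(t-s)\langle G(y(s)),y(t)-y(s)\rangle\ge2\sigma m(s,t),\qquad \|y(t)-y(s)\|\le m(s,t). \tag{3.1}$$
Define
$$g(x,s)=\langle G(y(s)),x-y(s)\rangle-\tfrac\sigma2\|x-y(s)\|^2,\qquad C=\{x\in B(0,\tfrac12):g(x,0)\ge0\}.$$
The function $g(\cdot,s)$ is concave and $2$-Lipschitz on $B(0,\frac12)$, and
$$\operatorname{sgn}(t-s)\,g(y(t),s)\ge\sigma m(s,t). \tag{3.2}$$
So $C$ is convex, does not depend on the hidden points, and contains the path. Taking $v_1=0$ in (3.2) shows that $C\supset B((a_1,0),\sigma/2)$.

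Finally, put
$$\rho=\sigma^2/32,\qquad\Gamma=y([0,N-1]),\qquad U=\{x\in C:\operatorname{dist}(x,\Gamma)\le\rho\}.$$

**Lemma 3.2.** *For $x\in U$, the function $g(x,\cdot)$ has a unique zero $\tau(x)$, and*
$$\operatorname{sgn}(\tau(x)-s)\,g(x,s)\ge\tfrac\sigma4\,m(s,\tau(x))\qquad\forall s\in[0,N]. \tag{3.3}$$
*If $\|x-y(t)\|\le\rho$ with $t\le N-1$, then $|\tau(x)-t|\le\sigma/4$. Moreover, $m(\tau(x),\tau(x'))\le8\|x-x'\|/\sigma$ on $U$.*

*Proof.* Choose such a $t$. If $|s-t|\ge\sigma/4$, then (3.2) gives
$$\operatorname{sgn}(t-s)g(x,s)\ge\sigma m(s,t)-2\rho\ge\tfrac\sigma2m(s,t).$$
If $|s-t|\le\sigma/4$, then $\|x-y(s)\|\le\sigma/2$. By (3.1) we have $\langle G(y(s)),\dot y(s)\rangle\ge2\sigma$ for noninteger $s$, so
$$\partial_sg(x,s)\le2\|x-y(s)\|-2\sigma\le-\sigma.$$
Since $g(x,0)\ge0$, there is exactly one zero, and it lies within $\sigma/4$ of $t$. The two estimates give (3.3), because $m(s,\tau(x))\le2m(s,t)$ in the first case. The last claim follows from (3.3) and $|g(x',\tau(x))|\le2\|x-x'\|$. □

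Define
$$V(x)=-G(y(\tau(x)))+\sigma\big(x-y(\tau(x))\big)\quad(x\in U),\qquad\varphi(x)=2\max\{0,\,1-\operatorname{dist}(x,\Gamma)/\rho\}.$$
Let $F_0=\varphi V$ on $U$, and $F_0=0$ on $C\setminus U$. Since $g(\cdot,\tau(x))$ is quadratic and vanishes at $x$,
$$g(x',\tau(x))=-\langle V(x),x'-x\rangle-\tfrac\sigma2\|x'-x\|^2. \tag{3.4}$$

The operator $F_0$ gives no information outside $U$. Nevertheless it is a uniform limit of pseudomonotone operators with a common Lipschitz constant.

**Lemma 3.3.** *Let $L=2^8\sigma^{-2}$. The operator $F_0$ is quasimonotone and $(L-1)$-Lipschitz. For each $\eta\in(0,1)$ there is an operator $F_\eta$ satisfying (A2) with $\|F_\eta-F_0\|\le\eta$ on $C$.*

*Proof.* By Lemma 3.2 and (3.1), $V$ is $(17/\sigma)$-Lipschitz on $U$, and $\|V\|\le2$. The function $\varphi\le2$ is $(2/\rho)$-Lipschitz and vanishes off $U$. Thus $F_0$ is Lipschitz with constant $34/\sigma+4/\rho\le L-1$.

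Put $A=8/\sigma^2$ and $W=e^{-A\tau}V$ on $U$. This map is Lipschitz. Take $x,x'\in U$ with $\tau=\tau(x)\le\tau'=\tau(x')$, and write $\Delta=x'-x$, $m=m(\tau,\tau')$. By (3.3), (3.4) and the definition of $V$,
$$-\langle V(x),\Delta\rangle\ge\tfrac\sigma4m,\qquad\langle V(x')-V(x),\Delta\rangle\ge\sigma\|\Delta\|^2-2m\|\Delta\|.$$
Since $e^{A(\tau'-\tau)}-1\ge Am$, it follows that
$$e^{A\tau'}\langle W(x')-W(x),\Delta\rangle\ge\sigma\|\Delta\|^2-2m\|\Delta\|+\tfrac2\sigma m^2\ge\tfrac\sigma2\|\Delta\|^2.$$
So $W$ is strongly monotone on $U$, and $I-\alpha W$ is nonexpansive for small $\alpha>0$. Let $R$ be a nonexpansive extension of $I-\alpha W$ to $\mathbb R^n$. Then $\overline W=(I-R)/\alpha$ is a monotone Lipschitz extension of $W$.

We have $F_0=\chi\overline W$, where $\chi=\varphi e^{A\tau}$ on $U$ and $\chi=0$ elsewhere. Hence $F_0$ is quasimonotone. Choose $\theta>0$ so small that $\theta\overline W$ is $1$-Lipschitz and has norm at most $\eta$ on $C$. Then $F_\eta=(\chi+\theta)\overline W$ has the required properties. □

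Say that $x$ *touches* an index $i\in\{0,\dots,N-2\}$ if $x$ lies within $\rho$ of the segment $[y_i,y_{i+1}]$. Put $\varepsilon=\sigma\rho^2/32=2^{-15}\sigma^5$.

**Lemma 3.4.** *If $\operatorname{Gap}_C(F_0+G,x)<2\varepsilon$, then $x$ touches $N-2$.*

*Proof.* Let $\Phi=F_0+G$. On $C$ we have $\langle G(y_0),x-y_0\rangle\ge0$. Hence $x\notin U$ would give $\langle\Phi(x),x-y_0\rangle\ge\sigma\rho^2>2\varepsilon$. So $x\in U$.

Write $y=y(\tau(x))$ and $b=\|x-y\|$. Both $\langle G(y),x-y\rangle$ and $\langle V(x),x-y\rangle$ equal $\sigma b^2/2$. Thus $\langle\Phi(x),x-y\rangle\ge\sigma b^2$, and so $b<\rho/4$.

Suppose that $\tau(x)\le N-1$. Then $\frac32\le\varphi(x)\le2$, and $\Phi(x)$ is within $2b$ of $(1-\varphi(x))G(y)$. By (3.1),
$$\langle\Phi(x),x-y_N\rangle\ge\tfrac12\langle G(y),y_N-y\rangle-3b\ge\sigma-3b>2\varepsilon,$$
a contradiction. Hence $\tau(x)>N-1$, and Lemma 3.2 shows that $x$ touches $N-2$. □

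**Lemma 3.5.** *Let $v_1,\dots,v_{N-1}$ be independent and uniform in the unit ball. A randomized method that makes at most $2^{k-2}$ exact evaluations of $F_0$ returns a point with $\operatorname{Gap}_C(F_0+G,x)<2\varepsilon$ with probability at most $\frac14$.*

*Proof.* First fix a point $x$ and an index $1\le i\le N-2$. If $x$ touches $i$, then its last block, divided by $\sigma$, lies within $\frac1{32}$ of $[v_i,v_{i+1}]$. It therefore lies within $\frac1{16}$ of one of the $33$ points $(1-\alpha)v_i+\alpha v_{i+1}$, $\alpha=0,\frac1{32},\dots,1$. For each $\alpha$, condition on the vector with the smaller coefficient. The other vector must then lie in a ball of radius $\frac18$. So $x$ touches $i$ with probability at most $33\cdot8^{-k-1}\le8^{1-k}$.

Let $F_0^{(j)}$ be defined like $F_0$, with $y([0,j])$ in place of $\Gamma$. By Lemma 3.2 it depends only on $y_0,\dots,y_{j+1}$. It equals $F_0$ at every point that touches no index $i\ge j$.

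Regard the output as one more query, and simulate the method with its $b$-th query answered by $F_0^{(2b-1)}$. In this simulation the $b$-th query is independent of all $v_i$ with $i\ge2b-1$. The probability that, for some $b$, it touches such an index is at most $2^{k-1}\cdot2^k\cdot8^{1-k}\le\frac14$.

Outside this event the simulation coincides with the true run. Since $2b-1\le2^{k-1}+1\le N-2$, the output then does not touch $N-2$. Lemma 3.4 completes the proof. □

**Theorem 3.6.** *For every $k\ge4$, and in each of the two cases below, there are $\varepsilon>0$, a set $C$ and an affine map $G$ satisfying (A1) and (A3) with the following property. Let a randomized method make at most $2^{k-2}$ evaluations of $F$ with absolute errors, choosing its positive tolerances adaptively and without restriction. Then there are an operator $F$ satisfying (A2) and admissible replies for which the method solves (1.1) with probability at most $\frac13$.*

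*(a) $n=k+2$, $\ G(x)=x-x^g$, $\ \kappa=\mu=1$, and $L,\ 1/r,\ 1/\varepsilon$ are $2^{O(k)}$.*

*(b) $n=32k^4+k+1$, $\ \kappa=1/\mu=512k$, and $L,\ 1/r,\ 1/\varepsilon$ are $O(k^5)$.*

*Proof.* Use the data constructed above. Choose the hidden points at random, and answer every query by $F_0$. A run requests finitely many positive tolerances. Hence there is $\eta\in(0,\varepsilon)$ such that a tolerance below $\eta$ is requested with probability at most $\frac1{12}$.

By Lemma 3.5 and averaging, we can fix the hidden points so that, with probability at least $\frac23$, all tolerances are at least $\eta$ and the output has $\operatorname{Gap}_C(F_0+G,x)\ge2\varepsilon$.

Take $F=F_\eta$. Reply with $F_0(x)$ when $\delta\ge\eta$, and with $F(x)$ otherwise. These replies are admissible. With probability at least $\frac23$, the output has $\operatorname{Gap}_C(F+G,x)\ge2\varepsilon-\eta>\varepsilon$. □

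**Corollary 3.7.** *In both cases of Theorem 3.6, the same lower bound holds for*

*(i) deterministic methods with exact values whose queries and output are continuous functions of the earlier replies;*

*(ii) randomized methods that receive $F(x)$ plus independent standard Gaussian noise multiplied by any fixed positive number;*

*(iii) randomized methods with exact values, if pseudomonotonicity in (A2) is weakened to quasimonotonicity, or to pseudomonotonicity with respect to the solution set as in [4].*

*Proof.* For (i), fix hidden points for which the run on $F_0$ ends with gap at least $2\varepsilon$. The output for $F_\eta$ tends to that output as $\eta\to0$.

For (ii), Lemma 3.5 applies to noisy values of $F_0$, since a method could add the noise itself. The total variation distance between the runs on $F_0$ and on $F_\eta$ tends to zero with $\eta$.

For (iii), use $F_0$ in the quasimonotone case. In the other case use $F(x)=F_0(x)+\frac\varepsilon2(x-y_N)$, noting that $y_N$ is not hidden. By (3.2) and (3.4), $\langle F(x),y_N-x\rangle<0$ for $x\ne y_N$. So the solution set of VI$(C,F)$ is $\{y_N\}$, and $F$ is pseudomonotone with respect to it. □

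Part (i) includes the projection, extragradient and anchored methods with any prescribed step sizes.

## 4. A Ball Iteration with Bisection

From now on (A1)–(A3) hold. Dividing $F,G,L,\varepsilon$ by $\mu$ and decreasing $\varepsilon$ if necessary, we assume $\mu=1$, $1\le\kappa\le L$ and $\varepsilon\le1$.

Let $D\subset C$ be nonempty, compact and convex, and let $S$ be the solution set of VI$(D,F)$. For $c\in\mathbb R^n$ and $x\in D$, call $(c,x)$ a *normal pair* if $x=P_S(c)$, or if for some $\lambda\ge0$
$$\langle\lambda F(x)+x-c,\,y-x\rangle\ge0\qquad\forall y\in D. \tag{4.1}$$
For two normal pairs $(c,x)$ and $(c',x')$ we always write
$$a=\langle c-x,x'-x\rangle,\qquad a'=\langle c'-x',x-x'\rangle.$$

**Lemma 4.1.** *We have $\min\{a,a'\}\le0$. If $x'\in S$ or $x=P_D(c)$, then $a\le0$. If $a,a'\le0$, then $\|x-x'\|\le\|c-c'\|$.*

*Proof.* If (4.1) holds and $a>0$, then $\langle F(x),x'-x\rangle>0$, so $x'\notin S$ by (2.3). Together with the projection inequality, this proves the second claim. That claim gives the first one when $x$ or $x'$ lies in $S$. Otherwise both pairs satisfy (4.1), and $a,a'>0$ would contradict (2.1). Finally, $a+a'=\|x-x'\|^2+\langle c-c',x'-x\rangle$. □

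A *state* is a pair $s=(c,t)\in\mathbb R^n\times\mathbb R$. Put $\pi_s(y)=\|y-c\|^2-t$, and define
$$X(s)=\begin{cases}P_D(c),&t\le\operatorname{dist}(c,D)^2,\\ \text{the solution of VI}(D\cap\{\pi_s\le0\},F),&\operatorname{dist}(c,D)^2<t<\operatorname{dist}(c,S)^2,\\ P_S(c),&\text{otherwise.}\end{cases}$$
In the middle case Slater's condition holds. The multiplier of the ball constraint is positive, because the ball misses $S$. So every solution satisfies $\pi_s(x)=0$ and (4.1). Two solutions would have $a=a'=\|x-x'\|^2/2$, so Lemma 4.1 gives uniqueness.

Thus $(c,X(s))$ is always a normal pair, and
$$\pi_s(X(s))>0\Rightarrow X(s)=P_D(c),\qquad\pi_s(X(s))<0\Rightarrow X(s)\in S. \tag{4.2}$$

**Lemma 4.2.** *Let $s=(c,t)$, $s'=(c',t')$, $x=X(s)$ and $x'=X(s')$.*

*(i) $\|x-x'\|^2\le\max\{\|c-c'\|^2,\ \max_D|\pi_s-\pi_{s'}|\}$.*

*(ii) If $t'=\|x-c'\|^2-\|c-c'\|^2$, then $\|x-x'\|\le\|c-c'\|$.*

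*Proof.* Write $d=\|x-x'\|$ and $b=\|c-c'\|$. By Lemma 4.1 we may assume that exactly one of $a,a'$ is positive.

(i) By symmetry, let $a'>0\ge a$. Lemma 4.1 and (4.2) give $\pi_s(x)\ge0\ge\pi_{s'}(x')$. Hence
$$d^2\le\pi_s(x)+d^2-2a=\pi_s(x')\le\pi_s(x')-\pi_{s'}(x').$$

(ii) Here $\pi_{s'}(x)=b^2$. If $a>0\ge a'$, then $x'\notin S$, so
$$b^2=\pi_{s'}(x')+d^2-2a'\ge d^2.$$
If $a'>0\ge a$, then $x'\ne P_D(c')$, so
$$0\ge\pi_{s'}(x')=b^2+d^2-2a-2\langle c'-c,x'-x\rangle\ge(b-d)^2.$$
In both cases $d\le b$. □

The map $T=I-\kappa^{-2}G$ is a contraction with ratio $q=(1-\kappa^{-2})^{1/2}$, and $1-q\ge1/(2\kappa^2)$. For $s=(c,t)$ and $x=X(s)$, define
$$\Psi(s)=\big(Tx,\ \|x-Tx\|^2-\|c-Tx\|^2\big),\qquad E(s)=\|c-Tx\|.$$
Lemma 4.2(ii) gives
$$\|X(\Psi(s))-X(s)\|\le E(s),\qquad E(\Psi(s))\le qE(s). \tag{4.3}$$
Since $\kappa^{-2}G(x)=(x-c)+(c-Tx)$, there is $\theta\in[0,1]$ with
$$\operatorname{Gap}_D(\theta F+(1-\theta)G,\,x)\le\kappa^2E(s). \tag{4.4}$$
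Indeed, take $\theta=\lambda/(\lambda+\kappa^{-2})$ when (4.1) holds. In particular $\theta=0$ works when $x=P_D(c)$. If $x\in S$, then $\theta=1$ works.

The iteration therefore converges linearly, but we do not control the resulting weight $\theta$. We need $\theta=\frac12$. Nearby orbits may separate quickly, so we bisect again after every step.

Let $\Sigma=\{(c,t):\|c\|\le2L,\ |t|\le16L^2\}$ and $0<\eta<1$. Suppose that for each $s\in\Sigma$ we can compute a point $\tilde X(s)\in D$ within $\eta$ of $X(s)$, and a vector $\tilde F_s$ within $\eta$ of $F(\tilde X(s))$. Computed values are stored, so that they are functions of $s$. Define $\tilde\Psi$ like $\Psi$, using $\tilde X$. Both maps send $\Sigma$ into $\Sigma$. Put
$$\psi_s(\theta)=\max_{y\in D}\langle\theta\tilde F_s+(1-\theta)G(\tilde X(s)),\tilde X(s)-y\rangle,\qquad\psi_s^-=\min_{[0,1/2]}\psi_s,\quad\psi_s^+=\min_{[1/2,1]}\psi_s.$$
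By convexity,
$$\psi_s(\tfrac12)\le\max\{\psi_s^-,\psi_s^+\}. \tag{4.5}$$
The *sign* of $s$ is $-$ if $\psi_s^-\le\psi_s^+$, and $+$ otherwise. Let $M=\lceil2\kappa^2\log(4L/\eta^{1/4})\rceil$. For $0\le j\le M$, the *$j$-label* of $s$ is the sign of $\tilde\Psi^{M-j}(s)$.

**Algorithm 1.**

*Step 1.* Let $t^-=0$ and $t^+=16L^2$. For each of them, start from $c=0$, apply $c\mapsto T\tilde X(c,t^\pm)$ a total of $M$ times, and set $s^\pm=(c,t^\pm)$. If $s^-$ has $0$-label $+$, or $s^+$ has $0$-label $-$, return $\tilde X(\tilde\Psi^M(s))$ for that state $s$. Otherwise set $j=0$.

*Step 2.* While $\|s^+-s^-\|>\eta$, compute the $j$-label of the midpoint, and let the midpoint replace the endpoint with the same label.

*Step 3.* If $j=M$, return $\tilde X(s^-)$. Otherwise replace $s^\pm$ by $\tilde\Psi(s^\pm)$, increase $j$ by one, and go to Step 2.

**Proposition 4.3.** *There is an absolute constant $c_0$ such that, for $0<\gamma\le1$ and $\eta=(\gamma/2L)^{c_0}$, Algorithm 1 returns $y\in D$ with $\operatorname{Gap}_D(F+G,y)\le\gamma$. It computes $\tilde X$ at $O(\kappa^4\log^3(2L/\gamma))$ states.*

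*Proof.* Let $K$ denote numbers bounded by a fixed power of $2L$, not necessarily the same at each occurrence. By Lemma 4.2(i), the maps $X$, $\Psi$ and $E$ are Hölder continuous on $\Sigma$, with exponent $\frac12$ and constant $K$. Also $\|\tilde\Psi-\Psi\|\le K\eta$. By (4.3), if $\|s'-\Psi(s)\|\le K\eta^{1/2}$, then
$$E(s')\le qE(s)+K\eta^{1/4},\qquad\|X(s')-X(s)\|\le E(s)+K\eta^{1/4}. \tag{4.6}$$
Since $E\le4L$ on $\Sigma$, any $M$ such steps end at a state with $E\le K\eta^{1/4}$.

In Step 1 we have $X(\cdot,t^-)=P_D$ and $X(\cdot,t^+)=P_S$. Both $TP_D$ and $TP_S$ are $q$-contractions, so $E(s^\pm)\le K\eta^{1/4}$. By (4.6), during $M$ applications of $\tilde\Psi$ to $s^\pm$, the point $X$ moves by at most $MK\eta^{1/4}\le K\eta^{1/8}$. Apply (4.4) at $s^-$ with $\theta=0$, and at $s^+$ with $\theta=1$. It follows that $\psi^-\le K\eta^{1/8}$ at $\tilde\Psi^M(s^-)$, and $\psi^+\le K\eta^{1/8}$ at $\tilde\Psi^M(s^+)$. If the algorithm stops in Step 1, the definition of the sign and (4.5) give $\psi(\frac12)\le K\eta^{1/8}$ at the output.

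Suppose that it continues. The $(j+1)$-label of $\tilde\Psi(s)$ equals the $j$-label of $s$, so $s^-$ and $s^+$ always carry the labels $-$ and $+$. After Step 2 they are within $\eta$ of each other. Hence the whole segment between $\tilde\Psi(s^-)$ and $\tilde\Psi(s^+)$ lies within $K\eta^{1/2}$ of $\Psi(s^-)$. The next bisection stays in this segment, so (4.6) applies from each stage to the next.

At the end, therefore, $E(s^\pm)\le K\eta^{1/4}$, and the two states have signs $-$ and $+$. By (4.4), both $\psi^-_{s^-}$ and $\psi^+_{s^+}$ are at most $K\eta^{1/4}$. The functions $\psi_{s^-}$ and $\psi_{s^+}$ differ by at most $K\eta^{1/2}$. So (4.5) gives $\psi_{s^-}(\frac12)\le K\eta^{1/4}$.

In either case the gap of the output is at most $2\psi(\frac12)+\eta\le K\eta^{1/8}$, which is at most $\gamma$ for large $c_0$. There are $M+1$ stages, each needs $O(\log(2L/\eta))$ labels, and each label needs at most $M+1$ values of $\tilde X$. □

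## 5. A Polynomial Bound under Relative Errors

Algorithm 1 needs $X(s)$ to a prescribed distance. A small gap on the ball does not guarantee this when $F$ is almost stationary there. We first construct a set $D\subset C$ on which this degeneracy cannot occur.

Put $u(x)=F(x)/\|F(x)\|$, with $u(x)=0$ when $F(x)=0$. Normalizing a reply with relative error $\delta<1$ gives a vector $\tilde u(x)$ with $\|\tilde u(x)\|\le1$ and $\|\tilde u(x)-u(x)\|\le2\delta$. This is the only place where absolute errors would not suffice.

Let $\mathcal N_\rho(x)$ be the set of vectors of norm at most $1$ that lie within $\rho$ of $\operatorname{conv}\{u(y):y\in C\cap B(x,\rho)\}$. Call $z\in C$ *$\alpha$-regular* if there is $w\in C$ such that
$$\langle u(z'),w-z\rangle\le-\alpha\qquad\forall z'\in C\cap B(z,\alpha).$$

**Lemma 5.1** (local test). *Let $Q\subset C$ be compact and convex, $x\in Q$ and $0<\rho<1$. Let a routine return vectors $b(y)$ of norm at most $1$. With $O(n\log(2/\rho))$ calls at points $x_j\in Q\cap B(x,\rho)$, one obtains a convex combination $a$ of the $b(x_j)$ and one of two verdicts.*

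*Accepted: $\langle a,y-x\rangle\ge-\rho$ for all $y\in Q$.*

*Rejected: $\langle a,x-z\rangle>\rho^2/4$ for every $z$ with $\max_j\langle b(x_j),z-x_j\rangle\le\rho^2/4$.*

*Proof.* Apply Lemma 2.2 to $x+\rho(Q-x)$ with accuracy $\rho^2/2$. Put $a=\sum p_jb(x_j)$ and $\zeta=\sum p_j\langle b(x_j),x-x_j\rangle$. Then $-\zeta-\rho\langle a,y-x\rangle\le\rho^2/2$ on $Q$. Accept if $\zeta\le\rho^2/2$. Otherwise reject, and use $\langle a,x-z\rangle=\zeta+\sum p_j\langle b(x_j),x_j-z\rangle$. □

**Lemma 5.2.** *Let $\rho\le r/3$ and $a\in\mathcal N_\rho(x)$, with $\langle a,y-x\rangle\ge-\rho$ for all $y\in C$. Then $\langle F(y),x-y\rangle\le7L\rho/r$ for all $y\in C$.*

*Proof.* There is a convex combination $\bar a=\sum p_ju(x_j)$, with $x_j\in C\cap B(x,\rho)$, such that $\langle\bar a,\cdot-x\rangle\ge-2\rho$ on $C$. Suppose that the conclusion fails at $y$. Put
$$\tau=3\rho/r,\qquad\bar y=y+\tau(w_0-y),\qquad y_j=\bar y+\tau r\,u(x_j).$$
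Then $y_j\in C\cap B(y,\tau)$, so
$$\langle F(y_j),x_j-y_j\rangle>7L\rho/r-L(2\tau+\rho)\ge0.$$
By (2.1), $u(x_j)$ is a unit vector and $\langle u(x_j),x_j-y_j\rangle>0$. Hence $\langle u(x_j),x-\bar y\rangle>\tau r-\rho=2\rho$. Averaging gives a contradiction. □

Put $\nu=n^2+n+1$ and $\xi=r/\big(\sqrt n\,(n+1)(2\nu)^n\big)$.

**Lemma 5.3.** *Let $x\in C$ and $0<\beta<1$. With $\nu$ evaluations of relative error $\beta/2$ one finds $b(x)\in\mathcal N_\beta(x)$ such that every $z\in C$ with $\langle b(x),z-x\rangle>3\beta$ is $(\beta\xi/2)$-regular.*

*Proof.* Let $t_i=i/\nu$ and $w_i=w_0+\frac r{\sqrt n}(t_i,t_i^2,\dots,t_i^n)\in C$ for $1\le i\le\nu$. Any $n+1$ of these points span a simplex containing a ball of radius $\xi$. Indeed, along the curve $(t,\dots,t^n)$ the barycentric coordinates are the Lagrange polynomials of the chosen nodes. The absolute values of the coefficients of each such polynomial sum to at most $(2\nu)^n$, and at the barycenter each coordinate equals $1/(n+1)$.

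Let $y_i=x+\beta(w_i-x)$. Consider the convex hulls of all subfamilies of $\tilde u(y_1),\dots,\tilde u(y_\nu)$ with $\nu-n$ members. Any $n+1$ of these hulls meet, since $n(n+1)<\nu$. By Helly's theorem they have a common point $b(x)$.

If $\langle b(x),z-x\rangle>3\beta$, then at least $n+1$ indices satisfy $\langle\tilde u(y_i),z-x\rangle>3\beta$. For these indices and any $z'\in C\cap B(z,\beta\xi/2)$, we get $\langle u(y_i),z'-y_i\rangle>0$. By (2.1), $u(z')$ is a unit vector, and $\langle u(z'),\cdot-z'\rangle<0$ on a simplex spanned by $n+1$ of the $y_i$. That simplex contains a ball $B(w,\beta\xi)$. Hence $\langle u(z'),w-z\rangle\le-\beta\xi/2$. □

Now fix
$$\gamma=2^{-14}(\varepsilon/L)^5,\qquad\rho_0=\gamma r/(14L),\qquad\beta=\rho_0^2/12,\qquad\alpha=\beta\xi/2,\qquad\Phi=F+G.$$

**Lemma 5.4.** *With $O(n^4\ell^2)$ evaluations one finds $\hat x\in C$ and a quadratic function $h$ with Hessian $I$ such that the following hold.*

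*(i) Every point of $D=\{y\in C:h(y)\le-\gamma\}$ is $\alpha$-regular.*

*(ii) $h(\hat x)\le0$, and $h(y)\le\langle\Phi(y),y-\hat x\rangle+\gamma-\frac12\|y-\hat x\|^2$ for all $y\in C$.*

*(iii) $\|\nabla h\|\le2L$ on $C$, and $\{y\in\mathbb R^n:h(y)\le0\}\subset B(0,3L)$.*

*Proof.* At a point $x\in C$, run the local test with $Q=C$, $\rho=\rho_0$ and the routine of Lemma 5.3. If $x$ is accepted, then $a\in\mathcal N_{2\rho_0}(x)$, and Lemma 5.2 gives
$$\langle F(y),x-y\rangle\le\gamma\qquad\forall y\in C. \tag{5.1}$$
In that case return $G(x)/L$. If $x$ is rejected, return $a$. Since $3\beta=\rho_0^2/4$, we then have $\langle a,x-z\rangle>\rho_0^2/4$ for every $z\in C$ that is not $\alpha$-regular.

Apply Lemma 2.2 to this routine on $C$, with accuracy $\rho_0^3/10$. Let $\mathcal A$ index the accepted points, and let $P$ be their total weight. Every nonregular $z\in C$ satisfies
$$\frac1L\sum_{j\in\mathcal A}p_j\langle G(x_j),x_j-z\rangle+(1-P)\frac{\rho_0^2}4\le\frac{\rho_0^3}{10}. \tag{5.2}$$
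Such a $z$ exists, because a solution of VI$(C,F)$ is not regular. The first term is at least $-P$, so $P\ge\rho_0^2/10$. Define
$$\hat x=\sum_{j\in\mathcal A}\frac{p_j}Px_j,\qquad h(y)=\sum_{j\in\mathcal A}\frac{p_j}P\Big(\langle G(x_j),y-x_j\rangle+\tfrac12\|y-x_j\|^2\Big).$$
By (5.2), every nonregular $z$ has $h(z)\ge-L\rho_0>-\gamma$. This proves (i).

Strong monotonicity of $G$ and convexity of the squared norm give $h(y)\le\langle G(y),y-\hat x\rangle-\frac12\|y-\hat x\|^2$ on $C$. The point $\hat x$ satisfies (5.1), so (ii) follows.

The gradient bound in (iii) is immediate. If $h(y)\le0$, then $\|y-x_j\|\le2L$ for some $j$, which gives the inclusion. □

**Lemma 5.5.** *Suppose that $\operatorname{Gap}_C(\Phi,\hat x)>\varepsilon$. Then $D\ne\emptyset$, and every $y\in D$ with $\operatorname{Gap}_D(\Phi,y)\le\gamma$ satisfies $\operatorname{Gap}_C(\Phi,y)\le\varepsilon$.*

*Proof.* Put $\omega=\varepsilon^2/(8L)$ and $d_0=\omega/(4L)$, so that $\gamma=\varepsilon d_0^2/(16L)$. Choose $v\in C$ with $\langle\Phi(\hat x),v-\hat x\rangle<-\varepsilon$, and let $w=\hat x+\frac\varepsilon{4L}(v-\hat x)$. Since $\Phi$ is $2L$-Lipschitz,
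$$\langle\Phi(\hat x),w-\hat x\rangle\le-2\omega,\qquad\langle\Phi(w),w-\hat x\rangle\le-\omega.$$
Thus $w\in D$ by Lemma 5.4(ii).

Let $y$ be as stated, and put $d=\|y-\hat x\|$. From
$$-\gamma\le\langle\Phi(y),w-y\rangle\le-2\omega+4Ld$$
we get $d\ge d_0$. Hence $h((y+\hat x)/2)\le-d^2/8\le-\gamma$, so this midpoint belongs to $D$. Testing with it gives $\langle\Phi(y),y-\hat x\rangle\le2\gamma$. By Lemma 5.4(ii),
$$h(y)\le3\gamma-d_0^2/2\le-\gamma-d_0^2/4.$$
By Lemma 5.4(iii), $y+\tau(C-y)\subset D$ for $\tau=d_0^2/(8L)$. Therefore $\operatorname{Gap}_C(\Phi,y)\le\gamma/\tau\le\varepsilon$. □

**Lemma 5.6.** *Suppose that $D\ne\emptyset$, $s\in\Sigma$ and $0<\eta<1$. A point of $D$ within $\eta$ of $X(s)$ can be found with $O\big(n^2\log^2(2L/(\alpha\eta))\big)$ evaluations, with relative errors satisfying $\log(1/\delta)=O(\log(2L/(\alpha\eta)))$.*

*Proof.* If $t\le\operatorname{dist}(c,D)^2$, no evaluation is needed. Otherwise $x^*=X(s)$ solves VI$(Q,F)$, where $Q=D\cap\{\pi_s\le0\}$. The set $Q$ is the intersection of $C$ with two balls of radius at most $4L$.

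Put $\rho=\alpha\eta^2/(128L)$ and $\delta=\rho^2/8$. By (2.3), $\langle\tilde u(y),x^*-y\rangle\le\rho^2/4$ on $Q$. Run the local test on $Q$ with $b=\tilde u$, and feed its vectors $a$ into Lemma 2.2 with accuracy $\rho^2/4$. If all points were rejected, the conclusion of that lemma would fail at $x^*$. So some point $x\in Q$ is accepted.

Let $a$ be its vector, and let $w\in C$ witness the regularity of $x$. Then
$$\langle a,x^*-x\rangle\le2\rho,\qquad\langle a,w-x\rangle\le-\alpha/2.$$
Let $\bar x=(x+x^*)/2$ and $\tau=\|x-x^*\|^2/(32L)$. Every ball of radius at most $4L$ that contains $x$ and $x^*$ also contains $B(\bar x,\tau)$. Hence $\bar x+\tau(w-\bar x)\in Q$. Acceptance gives $-\rho\le\rho-\tau\alpha/2$, that is,
$$\|x-x^*\|^2\le128L\rho/\alpha=\eta^2.$$
This proves the lemma. □

**Theorem 5.7.** *Under (A1)–(A3), a deterministic method solves (1.1) with*
$$O\big(\kappa^4\,\ell^3\,n^2\,(n\log2n+\ell)^2\big)$$
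*evaluations of $F$ and $G$, where $\ell$ is given by (2.2). The values of $G$ are exact. Those of $F$ need only have relative error $\delta$, with $\log(1/\delta)=O(n\log2n+\ell)$.*

*Proof.* Construct $\hat x$ and $D$ by Lemma 5.4, and compute $\operatorname{Gap}_C(\Phi,\hat x)$ to within $\varepsilon$. If the computed value is at most $2\varepsilon$, return $\hat x$, which is a $3\varepsilon$-solution.

Otherwise the true gap exceeds $\varepsilon$, and Lemma 5.5 applies. Run Algorithm 1 on $D$. Compute $\tilde X$ by Lemma 5.6, and $\tilde F_s$ by one evaluation of relative error $\eta/L$. By Proposition 4.3 and Lemma 5.5, the output is an $\varepsilon$-solution on $C$.

We have $\log(1/\gamma)=O(\ell)$, $\log(1/\eta)=O(\ell)$ and $\log(1/\alpha)=O(n\log2n+\ell)$. The bounds follow from Proposition 4.3 and Lemmas 5.4 and 5.6. Finally, replace $\varepsilon$ by $\varepsilon/3$. □

**Conclusion.** On both families of Theorem 3.6, problem (1.1) needs more than $2^{k-2}$ evaluations under absolute errors of any positive size. On the same families, Theorem 5.7 solves it with $k^{O(1)}$ evaluations under relative errors $2^{-k^{O(1)}}$. So the loss of pseudomonotonicity noted in [4] is an intrinsic obstacle in the first model, and can be overcome in the second.

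Two questions remain open here. We have not bounded the arithmetic cost of the method, which uses centroids and Helly points. We also do not know whether the polynomial dependence on $\kappa$ in Theorem 5.7 can be made polylogarithmic.
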